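# A Sawtooth in the Approximability of Illusion Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node in a red–blue social network is under $p$-illusion if less than a $p$-fraction of its neighbours are blue. Dippel et al. showed that illusion can be eliminated optimally in polynomial time when $p=\frac12$, and that most other values of $p$ give NP-hard problems. We study how far their algorithmic result extends if approximation is allowed. We treat edge addition for $p\ge\frac12$ and, symmetrically, edge removal for $p\le\frac12$. Our lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For addition, the best ratio jumps from $1$ at $p=\frac12$ to at least $\frac43-o(1)$ just above $\frac12$. It jumps again at each of $\frac23,\frac34,\frac45,\dots$, and it tends to $2$ as $p\to1$. We give an explicit sawtooth-shaped lower bound, and a randomised algorithm that matches it up to an additive $O\big((1-p)^2\log^4\frac1{1-p}\big)$.

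## 1 Introduction

People judge the popularity of an opinion by looking at their friends, and their friends may be a poor sample. Lerman et al. [12] gave the name *majority illusion* to the case in which a minority looks like a majority. One remedy is to change who is connected to whom. Dippel, Dupré la Tour, Niu, Roy and Vetta [1] gave polynomial time algorithms that alter as few edges as possible so that every neighbourhood is at least half blue.

Suppose we ask for $51\%$ rather than $50\%$. The problem is then NP-hard [1]. Still, one might expect to get close to the optimum, since the requirement has hardly changed.

A small example suggests otherwise. To help a red node we give it a new blue neighbour, and that neighbour may need help in turn. Take a blue node that is exactly at the threshold and acquires $x$ red neighbours, where $1\le x\le24$. At $50\%$ it needs $x$ new blue neighbours, but at $51\%$ it needs $x+1$. So there is now a fixed charge for using a blue node at all. A good solution must send the red nodes to few blue nodes, and these must be able to supply each other's new edges. We will show that this costs a constant factor, however close we are to $50\%$.

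### 1.1 The Illusion Elimination Problem

A *network* is a simple graph $G=(B\cup R,E)$ with blue nodes $B$ and red nodes $R$. A node $v$ has $b(v)$ blue and $r(v)$ red neighbours. For a fixed rational $p$, it is under *$p$-illusion* if $b(v)<p\,(b(v)+r(v))$. We study the optimisation versions of three problems from [1].

> **$p$-Illusion Addition ($p$-IA)**
> **Input:** A network $G$.
> **Task:** Add the fewest edges so that no node is under $p$-illusion.

> **$p$-Illusion Removal ($p$-IR)**
> **Input:** A network $G$.
> **Task:** Remove the fewest edges so that no node is under $p$-illusion.

> **$p$-Illusion ($p$-I)**
> **Input:** A network $G$.
> **Task:** Add and remove the fewest edges in total so that no node is under $p$-illusion.

A *$c$-approximation* is a polynomial time algorithm, possibly randomised, that on every feasible instance returns a solution of expected cost at most $c\cdot\mathrm{OPT}$. The *approximation threshold* of a problem is the infimum of the achievable values of $c$.

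For rational $p\in[\frac12,1)$, we write $\alpha(p)$ for the approximation threshold of either $p$-IA or $(1-p)$-IR. Every statement about $\alpha$ holds for both problems.

### 1.2 Our Contributions

For rational $p\in[\frac12,1)$ define
$$
\rho=\frac p{1-p},\qquad k=\lceil\rho\rceil,\qquad \varphi=\rho-k+1\in(0,1],\qquad h=\lceil1/\varphi\rceil,
$$
and
$$
\tau(p)=\frac{2k}{k+1+1/h}.
$$
As $\rho$ runs through $(k-1,k]$, the function $\tau$ steps down from almost $\frac{2k}{k+1}$ to $\frac{2k}{k+2}$. It then jumps up again. Thus $\tau$ is a sawtooth whose teeth have height about $2/k$.

Our first contribution is a lower bound (Theorems 16 and 17). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every rational $p\in(\frac12,1)$ satisfies
$$
\alpha(p)\ge\tau(p).
$$
This holds even when the true fraction of blue nodes exceeds the required fraction. For $p\le\frac34$ the same bound holds for $(1-p)$-I, although there our networks have few blue nodes (Theorem 18). Hence each of the three problems solved exactly in [1] is hard to approximate within $\frac43-o(1)$ as the required fraction approaches $\frac12$ from one side. The bound exceeds $1$ for every $p>\frac12$ except $p=\frac23$, where it says nothing.

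Our second contribution is a set of algorithms (Theorems 5, 6 and 12). They give $\alpha(p)\le2$ throughout, $\alpha(p)\le2p$ when $\rho$ is an integer, and, for $p>\frac12$,
$$
\alpha(p)\le\tau(p)+O\!\left(\frac{\log^4k}{k^2}\right)
$$
with an absolute implied constant. For large $k$ the error is much smaller than a tooth. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the threshold itself has a sawtooth shape as $p\to1$. Under the same assumption it is discontinuous at every point $\frac j{j+1}$ with $j\ge1$ (Corollary 19). Some values follow, with decimals rounded down.

| $p$ | $1/2$ | $0.51$ | $2/3$ | $0.67$ | $3/4$ | $0.751$ | $p\to1$ |
|---|---|---|---|---|---|---|---|
| lower bound on $\alpha(p)$ | $1$ | $1.31$ | $1$ | $1.48$ | $6/5$ | $1.59$ | $2-o(1)$ |
| upper bound on $\alpha(p)$ | $1$ | $2$ | $4/3$ | $2$ | $3/2$ | $2$ | $2$ |

Section 2 puts addition and removal into a common form. Section 3 contains the algorithms and Section 4 the lower bounds.

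### 1.3 Related Work

The closest work is that of Dippel et al. [1]. They solve the case $p=\frac12$ using $b$-matchings, and prove NP-hardness for rational $p\notin\{0,\frac13,\frac12,\frac23,1\}$. Their reductions concern exact optimisation. We know of no published approximation bounds for these three problems.

Grandi et al. [6] introduced illusion elimination by edge alterations and proved hardness for partial elimination. Fioravantes et al. [4] recolour nodes instead, as do Jana and Roy [8] in directed networks. Node deletion is studied in [16], and the detection of illusion by Schierreich and Schlotter [14].

Our lower bound starts from the 2-to-1 Games Theorem [2, 9] and uses random sparsification. Sparsification goes back to Trevisan [15]. It was developed for constraint satisfaction problems of bounded degree by Laekhanukit [10], Lee and Manurangsi [11], and Minzer and Zheng [13]. In [11, 13], a union bound over all labellings shows that about one constraint per variable can be satisfied. We need such a bound when a variable may take several labels at once. For this we sample pairs of labels independently and take the union bound over forests.

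Our algorithms use the general matching theorem of Edmonds and Johnson [3], the substitution property of network flows due to Gale and Politof [5], and the distorted greedy rule of Harshaw et al. [7].

## 2 Preliminaries

Fix a rational $p\in[\frac12,1)$ and write $\tau=\tau(p)$.

**Definition.** A *cover instance* consists of *clients* and a simple graph $H$ whose nodes are *facilities*. Each client $c$ has a list of facilities and an integer demand $d(c)\ge0$. Each facility $v$ has a rational *surplus* $s(v)$, and we put
$$
g_v(x)=\max\{0,\lceil\rho x-s(v)\rceil\},\qquad D=\sum_c d(c).
$$
An *assignment* sends each client $c$ to $d(c)$ distinct facilities on its list. The *load* $x_v$ is the number of clients sent to $v$. A *solution* is an assignment together with a set $Y\subseteq E(H)$ such that $\deg_Y(v)\ge g_v(x_v)$ for all $v$. Its cost is $D+|Y|$.

A network defines a cover instance for each of our two main problems.

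| | $p$-IA | $(1-p)$-IR |
|---|---|---|
| condition at each node | $b\ge\rho r$ | $r\le\rho b$ |
| clients | red nodes | blue nodes |
| list of $c$ | blue non-neighbours | red neighbours |
| $d(c)$ | $\max\{0,\lceil\rho r(c)-b(c)\rceil\}$ | $\max\{0,\lceil r(c)-\rho b(c)\rceil\}$ |
| $H$ | complement of $G[B]$ | $G[R]$ |
| $s(v)$ | $b(v)-\rho r(v)$ | $\rho b(v)-r(v)$ |

The next lemma extends observations made in [1] for $p=\frac12$.

**Lemma 1.** *Every solution of the cover instance gives a solution for the network of the same cost, and the two optima are equal.*

*Proof.* Consider addition. An optimal solution adds no red–red edge. A red node $c$ is then free of illusion exactly when it gains at least $d(c)$ blue neighbours. Any further new edge at $c$ can be dropped, as this only helps its blue end. A blue node $v$ that gains $x$ red and $y$ blue neighbours is free of illusion exactly when $y\ge\rho x-s(v)$.

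For removal, an optimal solution removes no blue–blue edge, and by the same argument each blue node $c$ loses exactly $d(c)$ red neighbours. A red node $v$ that loses $x$ blue and $y$ red neighbours again needs exactly $y\ge\rho x-s(v)$. ∎

Until Section 4 we work with a feasible cover instance. Put $\beta_v=g_v(0)$ and $\beta=\sum_v\beta_v$.

Give $v$ a *slot* $(v,i)$ for every $i\in\{1,\dots,D\}$ with $g_v(i)\le\deg_H(v)$. For a set $Z$ of slots, let $Z_v$ denote its slots at $v$. A set $A$ of slots is a *base* if the numbers $|A_v|$ are the loads of an assignment.

These sets are the bases of a matroid of rank $D$. The rank $\operatorname{rk}(Z)$ is the maximum flow into $Z$ when client $c$ has supply $d(c)$, and arcs of capacity one lead from clients to their listed facilities and from facilities to their slots.

The *weight* of a slot is $w(v,i)=g_v(i)-g_v(i-1)\in\{0,\dots,k\}$. Its *rounded weight* $\hat w(v,i)$ equals $w(v,i)$ up to and including the first slot of $v$ with positive weight, and equals $k$ afterwards. If $\rho$ is an integer then $\hat w=w$. In general $\hat w\ge w$ and $\hat w(v,i)$ is non-decreasing in $i$. So every set $Z$ of slots satisfies
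$$
g_v(|Z_v|)\le\min\{\deg_H(v),\ \beta_v+\hat w(Z_v)\}.\tag{1}
$$

An edge that is useful at both of its ends saves one unit of cost.

**Lemma 2.** *Let $Z$ be a set of slots containing a base. Let $M\subseteq E(H)$ satisfy $\deg_M(v)\le\beta_v+\hat w(Z_v)$ for all $v$. Then a solution of cost at most $D+\beta+\hat w(Z)-|M|$ can be found in polynomial time.*

*Proof.* Use the assignment of a base in $Z$. By (1), we can meet the requirement of $v$ by adding to $M$ at most $\beta_v+\hat w(Z_v)-\deg_M(v)$ edges at $v$. The resulting set has at most $|M|+\beta+\hat w(Z)-2|M|$ edges. ∎

Next fix an optimal solution, with loads $x^*$ and edge set $Y^*$. Let $A^*$ be the base consisting of the first $x^*_v$ slots of each $v$, and put
$$
W=w(A^*),\qquad \hat W=\hat w(A^*),\qquad Q=D+\beta+\hat W.
$$
At each $v$, mark exactly $g_v(x_v^*)$ ends of edges of $Y^*$. Allocate $w(\sigma)$ of them to each slot $\sigma\in A^*_v$. The remaining $\beta_v$ marked ends go to an extra object called the *root* of $v$.

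By optimality, every edge of $Y^*$ has a marked end. Let $U$ count the edges with exactly one. For $i=0,1,2$, let $M_i$ be the set of edges with two marked ends, exactly $i$ of which belong to slots. Put $m_i=|M_i|$. Counting ends gives
$$
W+\beta=U+2(m_0+m_1+m_2),\qquad \mathrm{OPT}=D+U+m_0+m_1+m_2=D+\tfrac12(W+\beta+U),\tag{2}
$$
$$
m_1+2m_2\le W\le\hat W\le kD,\qquad W+2\beta\le2U+4m_0+3m_1+2m_2.\tag{3}
$$

**Lemma 3.** *We have $\hat W\le W+(1-\frac1h)D$. If $k\ge2$, then also $\hat W\le\frac k{k-1}W$.*

*Proof.* Suppose $A^*_v$ contains the first slot of positive weight at $v$ and $t$ later slots. Each later slot has weight at least $\lfloor\rho\rfloor\ge k-1$, which gives the second claim. Together they weigh at least $\lfloor\rho t\rfloor\ge(k-1)t+\lfloor t/h\rfloor$. So rounding adds at most $t-\lfloor t/h\rfloor\le(1-\frac1h)(t+1)$ at $v$. Summing over $v$ gives the first claim. ∎

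Finally, we need the following classical result.

**Theorem 4** (Edmonds and Johnson [3]). *An integer program with $0/1$ variables, integer data and a linear objective can be solved in polynomial time if each variable occurs in at most two constraints, always with coefficient $\pm1$.*

## 3 Approximation Algorithms

### 3.1 A First Attempt

The simplest approach chooses the assignment without considering which edges the loaded facilities could share. Let $\mu$ be the minimum rounded weight of a base, and put $\kappa^*=\hat W-\mu\ge0$.

**Theorem 5.** *A solution of cost at most $Q-\kappa^*-m_0$ can be found in polynomial time. In particular, $\alpha(p)\le2$ for every rational $p\in[\frac12,1)$.*

*Proof.* Take a base of rounded weight $\mu$. By Theorem 4, we can find a largest $M\subseteq E(H)$ with $\deg_M(v)\le\beta_v$ for all $v$. The set $M_0$ is a candidate, so $|M|\ge m_0$. Lemma 2 gives the stated cost. By Lemma 3 and (2), $Q\le2D+W+\beta\le2\,\mathrm{OPT}$. ∎

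### 3.2 A Second Attempt

Matching theory lets each slot share one of its edges. When $k=1$ there is nothing more to share, so the next theorem includes the exact solvability of $\frac12$-IA and $\frac12$-IR proved in [1].

**Theorem 6.** *If $p=\frac k{k+1}$ for a positive integer $k$, then $\alpha(p)\le\frac{2k}{k+1}=2p$.*

*Proof.* Use $0/1$ variables $\chi_{cv}$ for $v$ on the list of $c$, $z_\sigma$ for slots $\sigma$, and $y_e$ for $e\in E(H)$. By Theorem 4 we can solve
$$
\begin{aligned}
\min\quad&D+\sum_{\sigma:\,w(\sigma)>0}(w(\sigma)-1)z_\sigma+\sum_ey_e\\
\text{s.t.}\quad&\sum_v\chi_{cv}=d(c)&&\text{for all }c,\\
&\sum_c\chi_{cv}=\sum_{\sigma\text{ at }v}z_\sigma&&\text{for all }v,\\
&\sum_{e\ni v}y_e\ge\beta_v+\sum_{\sigma\text{ at }v:\,w(\sigma)>0}z_\sigma&&\text{for all }v.
\end{aligned}
$$
Since $\hat w=w$, inequality (1) shows that we obtain a solution by adding at most $w(\sigma)-1$ edges for each chosen slot of positive weight. Its cost is at most the value of the program.

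To bound this value, greedily choose $M'\subseteq M_1\cup M_2$ with at most one edge at each slot, examining $M_1$ first. A chosen edge of $M_1$ blocks at most $k$ edges, itself included. After that, a chosen edge of $M_2$ blocks at most $2k-1$ remaining edges, all in $M_2$. Hence
$$
|M'|\ge\frac{m_1}k+\frac{m_2}{2k-1}.
$$
Let $z$ indicate $A^*$, and complete $M_0\cup M'$ to a feasible $y$ as in the proof of Lemma 2. The objective is at most $D+W+\beta-m_0-|M'|$. By (2), this is at most
$$
D+U+m_0+\Big(2-\frac1k\Big)m_1+\Big(2-\frac1{2k-1}\Big)m_2.
$$
On the other hand, (3) gives $\frac{k-1}{k+1}D\ge\frac{k-1}{k(k+1)}(m_1+2m_2)$, so
$$
\frac{2k}{k+1}\mathrm{OPT}\ge D+U+m_0+\Big(2-\frac1k\Big)m_1+\Big(2-\frac2{k(k+1)}\Big)m_2.
$$
Finally, $\frac2{k(k+1)}\le\frac1{2k-1}$ because $(k-1)(k-2)\ge0$. ∎

### 3.3 Sharing Along Stars

We now calculate how much must be saved to reach the ratio $\tau$. Put
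$$
X=\frac{3m_1+2m_2}k.
$$
By (3), $X\le3D$.

**Lemma 7.** *If $k\ge2$, then $Q\le\tau\,\mathrm{OPT}+X+(2D+4m_0)/k$.*

*Proof.* Let $\gamma=1+1/h\in(1,2]$, so that $\tau=2k/(k+\gamma)$. Lemma 3 says $\hat W\le W+(2-\gamma)D$. With (2), this gives $2\,\mathrm{OPT}\ge\gamma D+\hat W+\beta+U$. Using (3),
$$
\begin{aligned}
(k+\gamma)(Q-\tau\,\mathrm{OPT})&\le\gamma D+\hat W+(\gamma-1)(\hat W-kD)+\gamma\beta-kU\\
&\le2D+W+2\beta-kU\\
&\le2D+4m_0+3m_1+2m_2.
\end{aligned}
$$
Divide by $k+\gamma\ge k$. ∎

If every slot of $A^*$ has $k$ edges in $M_2$, we must save about one edge per slot. A matching saves at most half of that, but large stars save nearly all of it. So we will choose a few slots as centres and attach the other slots to them by a flow computation.

Orient the edges of $H$ independently and uniformly at random.

**Definition.** Let $T$ be a set of slots, called *centres*. A *$T$-plan* consists of a base $A$, a set $M\subseteq E(H)$, and an allocation of the ends of each edge $u\to v$ of $M$, as follows.

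- The tail goes to a centre at $u$. A centre $\sigma$ receives at most $\hat w(\sigma)$ tails.
- The head goes to the root of $v$ or to a slot of $A_v$ with positive rounded weight. The root receives at most $\beta_v$ heads, and a slot at most one.

Let $f(T)$ be the maximum of $\mu-\hat w(A)+|M|$ over all $T$-plans.

Note that centres need not belong to $A$. We will pay for this in Lemma 9.

**Lemma 8.** *For each orientation, $f$ is monotone and submodular, and $f(\emptyset)=0$. An optimal $T$-plan can be found in polynomial time.*

*Proof.* Monotonicity and $f(\emptyset)=0$ are immediate. Build a flow network with a hub $o$, the clients, the slots, and three nodes $v,v^+,v^-$ for each facility. Its arcs are:

- for each slot $\sigma$ at $u$, a *centre arc* $o\to u^+$ of profit $1$ per unit, with capacity $\hat w(\sigma)$ if $\sigma\in T$ and $0$ otherwise;
- for each oriented edge $u\to v$, a unit arc $u^+\to v^-$;
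- for each facility $v$, an arc $v^-\to o$ of capacity $\beta_v$;
- for each slot $\sigma$ at $v$, a unit arc $o\to\sigma$, a unit arc $\sigma\to v$ of profit $-\hat w(\sigma)$, and, if $\hat w(\sigma)>0$, a unit arc $v^-\to\sigma$;
- for each client $c$, unit arcs $v\to c$ from its listed facilities, and an arc $c\to o$ that must carry exactly $d(c)$.

All other profits are zero. Integral circulations correspond to $T$-plans, with profit $|M|-\hat w(A)$. This gives the algorithm.

Submodularity is the substitution property of [5], and we include the argument. Take distinct slots $\sigma,\sigma'\notin T$. Let $\psi$ and $\psi'$ be optimal integral circulations for $T$ and $T+\sigma+\sigma'$. Decompose $\psi'-\psi$ into simple cycles that traverse an arc forwards only where the difference is positive, and backwards only where it is negative.

The centre arcs of $\sigma$ and $\sigma'$ can only be traversed forwards, and both leave $o$. So no cycle uses both. Adding to $\psi$ the cycles through the centre arc of $\sigma$ gives a feasible circulation for $T+\sigma$. Adding the other cycles instead gives one for $T+\sigma'$. Therefore
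$$
f(T+\sigma)+f(T+\sigma')\ge f(T)+f(T+\sigma+\sigma').\qquad∎
$$

The price of a set of centres is
$$
\kappa(T)=\min\{\hat w(A\cup T):A\text{ is a base}\}-\mu.
$$
Clearly $\kappa(\emptyset)=0$ and $\kappa(A^*)=\kappa^*$. Adding one slot to $T$ increases $\kappa$ by an amount in $[0,k]$.

For a set $P\supseteq T$ of slots that contains a base, let $\mu_P(T)$ be the minimum of $\hat w(A\setminus T)$ over bases $A\subseteq P$. Let $E_j$ be the set of slots of rounded weight at most $j$. The matroid greedy algorithm, with the weights in $T$ set to zero, gives
$$
\mu_P(T)=\sum_{j=0}^{k-1}\Big(D-\operatorname{rk}\big((E_j\cap P)\cup T\big)\Big).\tag{4}
$$
Taking $P$ to be the set of all slots yields
$$
\kappa(T)=\hat w(T)-\sum_{j=0}^{k-1}\big(\operatorname{rk}(E_j\cup T)-\operatorname{rk}(E_j)\big).\tag{5}
$$
Thus $\kappa$ is supermodular and computable in polynomial time.

**Lemma 9.** *Given $T$, a solution of cost at most $D+\beta+\mu-f(T)+\kappa(T)+2|T|$ can be found in polynomial time.*

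*Proof.* Take an optimal $T$-plan $(A,M)$ and put $P=A\cup T$. Let $A'$ attain $\mu_P(T)$, and put $Z=A'\cup T$. By submodularity, adding $T$ raises the rank of $E_j\cap P$ by at least as much as it raises the rank of $E_j$. So (4) and (5) give
$$
\hat w(Z)=\hat w(T)+\mu_P(T)\le\mu_P(\emptyset)+\kappa(T)\le\hat w(A)+\kappa(T).
$$
Also $|A\setminus A'|=|A'\setminus A|\le|T|$.

Delete from $M$ the at most $2|T|$ edges whose heads were allocated to $(A\setminus A')\cup T$. Every remaining end belongs to a root or to a slot of $Z$, and each $\sigma\in Z$ holds at most $\hat w(\sigma)$ ends. Apply Lemma 2, noting that $\hat w(A)-|M|=\mu-f(T)$. ∎

### 3.4 A Polynomial Time Algorithm

It remains to choose the centres. In the next two lemmas assume $D\ge k\ge21$. Put $\eta=(2\ln k)/k$, and let $S$ contain each slot of $A^*$ independently with probability $\eta$. For a given orientation, define $f^*=\mathbb E_S[f(S)]\ge0$.

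**Lemma 10.** *Over the random orientation, $\mathbb E[f^*]\ge(1-\frac1k)X-\kappa^*$.*

*Proof.* We build an $S$-plan with base $A^*$. Take each edge of $M_1$ whose slot lies in $S$ and is its tail. The expected number of these is $\eta m_1/2\ge3m_1/k$.

Next, each slot of $A^*$ takes one of its edges in $M_2$ that points to it from a slot of $S$, if there is one. Suppose the slot has $j\le k$ edges in $M_2$. Their other ends lie at distinct facilities. So, by concavity in $j$, it succeeds with probability
$$
1-(1-\eta/2)^j\ge\frac jk\Big(1-(1-\eta/2)^k\Big)\ge\frac jk\Big(1-\frac1k\Big).
$$
The values of $j$ sum to $2m_2$. The allocation inherited from $Y^*$ makes the chosen edges an $S$-plan, and $\mu-\hat w(A^*)=-\kappa^*$. ∎

The algorithm does not know $A^*$, but it can compete with $S$ by the distorted greedy rule of [7]. Our price $\kappa$ is not linear, which adds an error term to the analysis.

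**Lemma 11.** *Let $t=\lceil\eta D\ln k\rceil$. For each orientation, we can find in polynomial time a set $T$ with $|T|\le t$ and*
$$
f(T)-\kappa(T)\ge\Big(1-\frac1k\Big)f^*-\frac{t(\kappa^*+kt)}D.
$$

*Proof.* Write $f(\sigma\mid T)=f(T+\sigma)-f(T)$, and likewise for $\kappa$. Put $\xi=1-1/(\eta D)\in(0,1)$ and $T_0=\emptyset$. For $i=0,\dots,t-1$, let $T_{i+1}=T_i+\sigma$, where $\sigma$ maximises
$$
\xi^{t-i-1}f(\sigma\mid T_i)-\kappa(\sigma\mid T_i)
$$
over all slots, including those already in $T_i$.

Since $f$ is monotone and submodular,
$$
\eta\sum_{\sigma\in A^*}f(\sigma\mid T_i)\ge\mathbb E_S[f(T_i\cup S)]-f(T_i)\ge f^*-f(T_i).
$$
Since $\kappa$ is supermodular,
$$
\sum_{\sigma\in A^*}\kappa(\sigma\mid T_i)\le\kappa(A^*\cup T_i)-\kappa(T_i)\le\kappa^*+kt.
$$
The chosen slot is at least as good as the average of the $D$ slots of $A^*$. Hence the potential $\Phi_i=\xi^{t-i}f(T_i)-\kappa(T_i)$ satisfies
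$$
\Phi_{i+1}-\Phi_i\ge\xi^{t-i-1}(1-\xi)f^*-\frac{\kappa^*+kt}D.
$$
Sum over $i$, use $\Phi_0=0$ and $\xi^t\le1/k$, and take $T=T_t$. ∎

**Theorem 12.** *There is an absolute constant $C$ such that $\alpha(p)\le\tau(p)+C(\ln k)^4/k^2$ for every rational $p\in(\frac12,1)$.*

*Proof.* By Theorem 5, and by taking $C$ large, we may assume $k\ge21$. If $D<k$, there are polynomially many assignments, because $p$ is fixed. We try them all and complete each optimally by Theorem 4.

Otherwise, return the better of two solutions: that of Theorem 5, and that of Lemma 9 applied to the set from Lemma 11. There are three cases.

*Case 1: $\mathrm{OPT}\le kD/8$.* By Lemma 3 and (2), the first solution costs at most
$$
Q\le D+\frac{2k}{k-1}(\mathrm{OPT}-D)\le\Big(2+\frac4k\Big)\mathrm{OPT}-D\le\Big(2-\frac4k\Big)\mathrm{OPT}\le\tau\,\mathrm{OPT}.
$$

*Case 2: $\kappa^*+m_0\ge8D$.* Then
$$
\kappa^*+m_0\ge4D+\frac{m_0}2\ge X+\frac{2D+4m_0}k.
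$$
By Lemma 7, the first solution again costs at most $\tau\,\mathrm{OPT}$.

*Case 3: $D<8\,\mathrm{OPT}/k$ and $\kappa^*+m_0<8D$.* Combine Lemmas 9, 10 and 11, using $\mu+\kappa^*=\hat W$ and $X\le3D$. The second solution has expected cost at most
$$
Q-X+\frac{6D}k+10t+\frac{kt^2}D.
$$
Here $t\le4D(\ln k)^2/k$. By Lemma 7, the expected cost is therefore at most $\tau\,\mathrm{OPT}+O(D(\ln k)^4/k)$. The claim follows from $D<8\,\mathrm{OPT}/k$. ∎

## 4 Hardness

Stars save about one edge for each loaded facility. We now show that it is hard to save more, even when some solution shares almost all of its edges.

**Definition.** A *game* is a bipartite multigraph whose nodes, called *variables*, take labels in $\{1,\dots,q\}$. Each edge has a set of accepted pairs of labels, in which each label of either endpoint occurs at most twice. The *value* of the game is the largest fraction of edges accepted under a single labelling.

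We use the 2-to-1 Games Theorem with imperfect completeness, in the following form.

**Theorem 13** ([2, 9]). *For every $\delta>0$ there is $q\ge2$ such that it is NP-hard to distinguish games with $q$ labels and value at least $1-\delta$ from those with value at most $\delta$.*

The theorem is sometimes stated with edge weights. Rounding these to multiplicities changes the value by an arbitrarily small constant.

Suppose the nodes of a graph are partitioned into *groups*. Call a set of nodes *thin* if it contains at most $h$ nodes from each group.

**Lemma 14.** *Fix positive integers $\Delta,h$ and $\varepsilon\in(0,1)$. There is a randomised polynomial time reduction from SAT to graphs $H_0$ partitioned into $N$ groups such that, with probability at least $\frac34$, the following holds.*

- **Yes.** *If the formula is satisfiable, then $H_0$ has a subgraph with one node from each group, maximum degree at most $\Delta$, and at least $(1-\varepsilon)\Delta N/2$ edges.*
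- **No.** *Otherwise, every thin set $S$ spans at most $|S|+\varepsilon N$ edges.*

*Proof.* We choose the constants in order. Take an integer $\lambda\ge\max\{\Delta,256/\varepsilon^2\}$. Take a positive $\delta\le\varepsilon/8$ so small that
$$
e^2(16\lambda)^h\Big(\frac{2e\lambda h^2\delta}\varepsilon\Big)^{\varepsilon/2}\le\frac18.\tag{6}
$$
Let $q$ be given by Theorem 13. Put $L=\lceil h\ln q\rceil$, and take an integer $t\ge16Lq(2\lambda)^L/\varepsilon$.

Reduce the formula to a game with $m$ edges and no isolated variables. For a variable $u$ of degree $d_u$, create $td_u$ groups, each with one node for every label. Thus $N=2tm$.

Let $x$ have label $i$ in a group of $u$, and let $y$ have label $j$ in a group of $v$. Let $n_{xy}$ be the number of game edges between $u$ and $v$ that accept $(i,j)$. Join $x$ and $y$, independently of all other pairs, with probability
$$
\pi_{xy}=\frac{\lambda n_{xy}}{td_ud_v}.
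$$
Since each label occurs in at most two accepted pairs of an edge,
$$
\pi_{xy}\le\frac\lambda t\le1\qquad\text{and}\qquad\sum_y\pi_{xy}\le2\lambda.\tag{7}
$$

*The Yes case.* From each group take the node given by a labelling of value at least $1-\delta$. These nodes induce a bipartite graph. Each accepted game edge contributes $\lambda t$ edges in expectation, for a total of at least $(1-\delta)\lambda N/2$.

Each degree in this graph has mean and variance at most $\lambda$, so its expected excess over $\lambda$ is at most $\sqrt\lambda$. Delete excess edges until the maximum degree is at most $\lambda$. By Kőnig's edge-colouring theorem, the rest splits into $\lambda$ matchings. Keep the $\Delta$ largest.

The expected number of edges kept is at least $(1-\delta-2/\sqrt\lambda)\Delta N/2\ge(1-\varepsilon/4)\Delta N/2$. The number kept never exceeds $\Delta N/2$. Markov's inequality, applied to the shortfall, proves the claim.

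*The No case.* Fix a thin set $S$. Let $\theta_{u,i}$ be the fraction of the groups of $u$ whose node with label $i$ lies in $S$. Then $\sum_i\theta_{u,i}\le h$. So we can label the variables independently, giving $u$ the label $i$ with probability at least $\theta_{u,i}/h$. As the value is at most $\delta$,
$$
\sum_{\{x,y\}\subseteq S}\pi_{xy}=\lambda t\sum_{\text{edges }uv}\ \sum_{(i,j)\text{ accepted}}\theta_{u,i}\theta_{v,j}\le\lambda th^2\delta m\le\lambda h^2\delta N.\tag{8}
$$

By (7), the expected number of cycles of length at most $L$ is at most $LqN(2\lambda)^L/t\le\varepsilon N/16$. Hence, with probability at least $\frac78$, there are at most $\varepsilon N/2$ of them.

Suppose this holds and some thin set $S$ spans more than $|S|+\varepsilon N$ edges. In $H_0[S]$, delete an edge from each short cycle, and then discard the components that are trees. Edges still outnumber nodes by more than $\varepsilon N/2$, and every component has more than $L$ nodes.

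Call a forest a *candidate* if its node set is thin and it has at most $hN/L$ components. Taking a spanning tree of each remaining component shows that
$$
H_0\text{ contains a candidate }F\text{ and at least }\varepsilon N/2\text{ other edges inside }V(F).\tag{9}
$$
We show that (9) has probability at most $\frac18$.

A fixed candidate $F$ is present with probability $\pi(F)=\prod_{xy\in F}\pi_{xy}$. Put $z=\lceil\varepsilon N/2\rceil$. Independently of $F$ being present, by (8), at least $z$ other edges appear inside $V(F)$ with probability at most
$$
\frac{(\lambda h^2\delta N)^z}{z!}\le\Big(\frac{2e\lambda h^2\delta}\varepsilon\Big)^{\varepsilon N/2}.\tag{10}
$$

It remains to sum $\pi(F)$ over candidates. There are at most $4^n$ shapes of rooted trees with $n$ nodes. So, by (7), the trees $K$ with $n$ nodes that contain a given node satisfy $\sum_K\pi(K)\le(8\lambda)^n$. Summing over $n\ge1$ and over all $qN$ nodes gives
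$$
\sum_{\text{trees }K}(16\lambda)^{-|V(K)|}\pi(K)\le qN.
$$
A forest is a set of trees. Writing $c(F)$ for its number of components, we obtain
$$
\sum_{\text{forests }F}q^{-c(F)}(16\lambda)^{-|V(F)|}\pi(F)\le\prod_{\text{trees }K}\Big(1+q^{-1}(16\lambda)^{-|V(K)|}\pi(K)\Big)\le e^N.
$$
A candidate has $|V(F)|\le hN$ and $q^{c(F)}\le q^{hN/L}\le e^N$. Therefore
$$
\sum_{\text{candidates }F}\pi(F)\le\big(e^2(16\lambda)^h\big)^N.
$$
This bound does not involve $q$, which is why $\delta$ could be chosen first. By (6) and (10), event (9) has probability at most $8^{-N}$. The total failure probability is at most $\frac14$. ∎

Now fix a rational $p\in(\frac12,1)$, so that $k\ge2$. Put
$$
\Delta=h(k-1)+1,\qquad s=\rho h-\Delta=\varphi h-1\ge0.
$$
For $1\le x\le h$ we have $\rho x-s=(k-1)x+1-\varphi(h-x)$, and $0\le\varphi(h-x)<1$. So a facility with surplus $s$ has the requirement
$$
g(0)=0,\qquad g(x)=(k-1)x+1\quad\text{for }1\le x\le h.\tag{11}
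$$
The term $+1$ is the fixed charge from the introduction.

Let $H_0$ come from Lemma 14 with these values of $\Delta$ and $h$. We may enlarge its groups by isolated nodes, as this preserves both the Yes and No properties. A cover instance *realises* $H_0$ if:

- $H_0$ is an induced subgraph of $H$, and each node of $H_0$ has surplus $s$ and degree at least $\Delta$ in $H$;
- each group is the list of exactly $h$ clients of demand $1$;
- all other clients have demand $0$, and all other facilities have non-negative surplus.

**Lemma 15.** *Suppose an instance realises $H_0$. If the Yes property holds, then $\mathrm{OPT}\le(1+\varepsilon)khN/\tau$. If the No property holds, then $\mathrm{OPT}\ge(1-\varepsilon)khN$.*

*Proof.* Here $D=hN$. In the Yes case, send all $h$ clients of each group to its chosen node. By (11), that node needs $\Delta$ edges. Start with the promised subgraph and add the missing edges at each chosen node. The cost is at most
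$$
hN+\Delta N-(1-\varepsilon)\frac{\Delta N}2\le(1+\varepsilon)\Big(h+\frac\Delta2\Big)N=(1+\varepsilon)\frac{khN}\tau.
$$
In the No case, take any solution. The set $S$ of facilities with positive load is thin, so at most $|S|+\varepsilon N$ edges of $Y$ have both ends in $S$. By (11),
$$
|Y|\ge\sum_{v\in S}\big((k-1)x_v+1\big)-|S|-\varepsilon N=(k-1)\sum_vx_v-\varepsilon N.\tag{12}
$$
The loads sum to $hN$, so the cost is at least $khN-\varepsilon N$. ∎

This gap rules out every ratio $c<\tau$ on such instances, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, choose $\varepsilon$ with $c(1+\varepsilon)<\tau(1-\varepsilon)$. In the Yes case, by Markov's inequality, a constant number of runs of a $c$-approximation finds a solution cheaper than $(1-\varepsilon)khN$ with probability at least $0.99$. In the No case no such solution exists.

It remains to build the networks. Write $\rho=l/a$ with positive integers $l>a$. Let $\Lambda$ be the larger of the maximum degree of $H_0$ and its group size $q$.

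**Theorem 16.** *Let $p\in(\frac12,1)$ be rational. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, $p$-IA has no $c$-approximation for any $c<\tau(p)$. This holds even if more than a $p$-fraction of the nodes are blue.*

*Proof.* Enlarge every group to size $q'=\Lambda+k+3$, and put $n=q'N(q'+\Delta)$. The group nodes are blue, and each group has $h$ red client nodes. Add *extra* nodes of both colours until
$$
|B|=nl+q'-1,\qquad|R|=na+1.
$$
Join every pair of nodes, except for the following pairs:

- a client node and a node of its own group;
- the two ends of an edge of $H_0$;
- a group node $x$ and an extra node reserved for it, where we reserve $q'-2+\Delta-\deg_{H_0}(x)$ blue nodes and one red node for $x$.

By the choice of $n$, the reserved sets can be disjoint. We check each type of node.

- *Client nodes* have $b=nl-1$ and $r=na$. So their demand is $1$, and their list is their group.
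- *Group nodes* have $b=nl-\Delta$ and $r=na-h$. So their surplus is $\rho h-\Delta=s$. Their degree in $H$ is $q'-2+\Delta\ge\Delta$.
- *Extra nodes* have $b\ge|B|-2\ge nl+\rho=\rho|R|$. So none is under illusion.

Thus the cover instance realises $H_0$, and Lemmas 1 and 15 apply. Finally, $|B|>\rho|R|$, so more than a $p$-fraction of the nodes are blue. ∎

**Theorem 17.** *Let $p\in(\frac12,1)$ be rational. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, $(1-p)$-IR has no $c$-approximation for any $c<\tau(p)$. This holds even if blue is a strict majority.*

*Proof.* Put $K=N(\Delta+\Lambda l+\Lambda a)$ and $n=5K$. The blue nodes form a clique of size $na+1$. Of these, $h$ are client nodes for each group, and the rest are *extra*. There are at least $n/2\ge\Lambda a$ extra nodes.

Enlarge every group to size $nl+1$, colour the group nodes red, and include the edges of $H_0$. Then add the following.

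- Join each client node to all nodes of its group.
- Join each group node $x$ to $\Delta+\Lambda l-\deg_{H_0}(x)$ new *private* red nodes, and to $\Lambda a$ extra blue nodes.
- Join each private red node to one extra blue node.

At most $K(nl+1)$ edges go from red nodes to extra blue nodes. Allocate them to the extra nodes cyclically, treating one red node at a time. No edge is repeated, and each extra node receives at most $2Kl+1\le nl$ of them. Finally, attach new red leaves until every extra node has exactly $nl$ red neighbours.

Recall that the condition at each node is now $r\le\rho b$.

- *Client nodes* have $b=na$ and $r=nl+1$, so their demand is $1$.
- *Extra nodes* have $b=na$ and $r=nl$, so their demand is $0$.
- *Group nodes* have $b=h+\Lambda a$ and $r=\Delta+\Lambda l$, so their surplus is $s$.
- *Private nodes and leaves* have $b=1$ and $r\le1$, so their surplus is non-negative.

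The cover instance realises $H_0$, and Lemmas 1 and 15 apply. Adding isolated blue nodes makes blue a strict majority without changing the removal problem. ∎

**Theorem 18.** *Let $p\in(\frac12,\frac34]$ be rational. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, $(1-p)$-I has no $c$-approximation for any $c<\tau(p)$.*

*Proof.* Here $k\le3$. Use the network of Theorem 17 without the isolated nodes. The Yes bound of Lemma 15 still holds, since removals are allowed.

In the No case, take any solution and let $J$ be the number of red–blue edges it adds. A blue node can have at most $na$ blue neighbours, so it ends with at most $nl$ red neighbours. Hence each blue node loses at least as many red neighbours as it gains, and each client node loses at least one more. This accounts for at least $hN+2J$ alterations.

At each client node, select one removed red–blue edge. For a group node $v$, let $x_v$ be the number of selected edges at $v$ minus the number of blue neighbours that $v$ gains, or $0$ if this is negative. The values $x_v$ sum to at most $h$ in each group, and to at least $hN-J$ overall.

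If $x_v\ge1$, the number of blue neighbours of $v$ has fallen by at least $x_v$. So $v$ must lose at least $g(x_v)$ of its original red neighbours. The count in (12) now shows that at least $(k-1)(hN-J)-\varepsilon N$ red–red edges are removed. The total cost is at least
$$
khN+(3-k)J-\varepsilon N\ge(1-\varepsilon)khN,
$$
which is the same gap as before. ∎

Combining the upper and lower bounds gives the shape of the threshold.

**Corollary 19.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $p$ range over the rationals in $[\frac12,1)$, and put $p_j=\frac j{j+1}$.*

1. *For every integer $j\ge1$,*
$$
\alpha(p_j)\le\frac{2j}{j+1}<\frac{2j+2}{j+2}\le\liminf_{p\downarrow p_j}\alpha(p).
$$
2. *For all sufficiently large $j$, $\ \alpha(p_{j+1})<\liminf_{p\downarrow p_j}\alpha(p)$.*
3. *As $p\to1$, $\ \alpha(p)=2-\dfrac{2+2/h}k+O\Big(\dfrac{\log^4k}{k^2}\Big)$. In particular, $\sup_p\alpha(p)=2$.*

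*Proof.* As $p\downarrow p_j$, we have $k=j+1$ and $h\to\infty$, so $\tau(p)\to\frac{2j+2}{j+2}$. The first claim follows from Theorems 6, 16 and 17.

Next, $\tau(p_{j+1})=\frac{2j+2}{j+3}$ is below this limit by $(2+o(1))/j$. For large $j$ this exceeds the error in Theorem 12, which proves the second claim.

The third claim follows from Theorems 5, 12, 16 and 17 by expanding $\tau$. ∎

## 5 Conclusion

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the exact algorithms of [1] cannot be extended to near-optimal algorithms on any open interval around $p=\frac12$. For addition above $\frac12$ and removal below it, the best ratio jumps infinitely often and tends to $2$. As the required fraction becomes extreme, the ratio follows the sawtooth $\tau$ up to a lower-order term.

Our bounds do not meet at any fixed $p>\frac12$. They place the ratio just above $\frac12$ between $\frac43-o(1)$ and $2$, and the lower bound is vacuous at $p=\frac23$. It would be interesting to know whether $\alpha(p)=\tau(p)$ once $p$ is close enough to $1$. We have also not treated addition below $\frac12$ or removal above it, and when both operations are allowed our lower bound covers only fractions in $[\frac14,\frac12)$.
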